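\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{Identifiability of the common component distribution\\ in non-parallel $k$-out-of-$n$ systems with one cold standby unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the lifetime distribution of a $k$-out-of-$n$ system with one cold standby unit determines the lifetime distribution of its units. We assume that all $n+1$ lifetimes are independent and identically distributed and that $2\le k\le n$. Without the standby unit the answer is always positive. With it, the answer is positive for every component distribution if and only if $2k\ge n+3$. In this range we prove a stability inequality with the best possible exponent. For $2k\le n+2$ we construct a continuum of distributions with Lipschitz densities on $[0,1]$ that give exactly the same system distribution. Distributions of integer-valued lifetimes are always determined. However, they admit a uniformly consistent estimator based on system failure times, in the Kolmogorov distance, if and only if $2k\ge n+3$.
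\end{abstract}

\begin{center}ACRONYMS\end{center}

\begin{tabular}{ll}
RV & random variable\\
IID & independent and identically distributed\\
CDF & cumulative distribution function
\end{tabular}

\begin{center}NOTATION\end{center}

\begin{tabular}{ll}
$X_1,\ldots,X_n$ & lifetimes of the active components\\
$X_{i:n}$ & $i$th order statistic of $X_1,\ldots,X_n$\\
$Z$, $T$ & lifetimes of the standby unit and of the whole system\\
$F$, $G$ & candidates for the common CDF of $X_1,\ldots,X_n,Z$\\
$F_T$, $G_T$ & the corresponding CDFs of $T$\\
$r$, $\kappa$, $a$ & the numbers $n-k+1$, $k-1$ and $(r+1)/\kappa$\\
$H_F$ & CDF of $\max(X_1,\ldots,X_r)+Z$ under $F$\\
$\|F-G\|$ & Kolmogorov distance $\sup_t|F(t)-G(t)|$
\end{tabular}

\section{Introduction}

A system of $n$ components is called $k$-out-of-$n$ if it needs $k$ working components in order to operate. Field data on such systems often consist of system failure times only, while the quantity of interest is the lifetime distribution of a component. For a coherent system with IID components this causes no difficulty in principle, because the system CDF is a known, strictly increasing polynomial of the component CDF. Estimators obtained by inverting this polynomial were studied by Bhattacharya and Samaniego \cite{BS}, and systems of varying or unknown design were treated in \cite{HJS,JHJS}. For heterogeneous components more data are needed, and identifiability from autopsy data was examined in \cite{Mei,Now,ADH}.

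In this paper the system also has one cold standby unit, which does not age in storage and is switched on when only $k-1$ active components remain. Eryilmaz \cite{Ery} obtained the reliability and mean residual life functions of this system for independent continuous lifetimes. Dembi\'nska, Nikolov and Stoimenova \cite{DNS} developed the theory for discrete lifetimes and proved, among other things, that stochastically larger independent units give a stochastically larger system lifetime. Dependence described by a copula was considered in \cite{RG}. These works pass from the units to the system. To the best of our knowledge, it has not been asked whether one can go back. The polynomial argument is no longer available, since the system CDF at time $t$ depends on the component CDF on the whole of $[0,t]$. The ordering result does not settle the question either, since two CDFs may cross.

Our main result is that, for IID units and $2\le k\le n$, the system distribution determines every component distribution if and only if
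\[
2k\ge n+3 .
\]
Thus a $3$-out-of-$3$ or a $4$-out-of-$5$ system with a cold standby unit always reveals the distribution of its units, whereas a $2$-out-of-$2$ or a $2$-out-of-$3$ system may fail to do so. If the extra unit were active from the start, we would have a $k$-out-of-$(n+1)$ system and no information would be lost.

In Section \ref{s2} we put the CDF of the system lifetime in a form suited to the inverse problem. Section \ref{s3} contains the main result, a stability inequality, and conditions under which a particular distribution is determined even when $2k\le n+2$. In Section \ref{s4} we show that the same threshold governs uniformly consistent estimation in the discrete-time model of \cite{DNS}. Examples are given in Section \ref{s5} and open questions in Section \ref{s6}. Appendix \ref{A} contains an auxiliary lemma, and the longer proofs are collected in Appendix \ref{B}.

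Our counterexamples come from an instability that is repeated on infinitely many time scales. The idea of deriving non-uniqueness from the instability of a self-similar solution is borrowed from fluid dynamics \cite{JS,ABC}. Multiplicatively periodic kernels have also been used for a different counterexample concerning linear Volterra equations \cite{Gre}. We use no results from these three papers.

Throughout, $2\le k\le n$, and $X_1,\ldots,X_n,Z$ are IID non-negative RVs. No continuity is assumed unless it is stated. We write
\[
r=n-k+1,\qquad \kappa=k-1,\qquad a=\frac{r+1}{\kappa},
\]
so that $2k\ge n+3$ means $a\le1$. As in \cite{Ery,DNS}, the lifetime of the system is
\begin{equation}\label{T}
T=\min(X_{r:n}+Z,\;X_{r+1:n}).
\end{equation}
Powers of CDFs are pointwise powers. For functions on the half-line, $(u*v)(t)=\int_0^tu(t-s)v(s)\,ds$.

\section{Distribution of $T$}\label{s2}

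Let $F$ be the common CDF of the units, and put
\[
H_F(t)=P(\max(X_1,\ldots,X_r)+Z\le t)=\int_{[0,t]}F^r(t-v)\,dF(v).
\]
Clearly $H_F\le F^{r+1}$. Since convolution of distributions is commutative, we can bound its two factors one at a time. Hence, for $c>0$,
\begin{equation}\label{hom}
G\le cF\ \text{ on }[0,t]\quad\text{implies}\quad H_G(t)\le c^{r+1}H_F(t).
\end{equation}

By \eqref{T}, the event $\{T\le t\}$ occurs in one of two disjoint ways. Either at least $r+1$ of the $X_i$ are at most $t$, or exactly $r$ of them are and their maximum plus $Z$ is at most $t$. Therefore
\begin{equation}\label{Phi}
F_T(t)=\Phi(F(t),H_F(t)),\qquad
\Phi(x,h)=\binom nr\left\{\kappa\int_0^xz^r(1-z)^{\kappa-1}dz+(1-x)^\kappa h\right\}.
\end{equation}
This is the reliability formula of \cite{Ery,DNS} for IID units, written so that it holds for every type of distribution. We have
\begin{equation}\label{dPhi}
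\frac{\partial\Phi}{\partial x}=\binom nr\kappa(1-x)^{\kappa-1}(x^r-h),\qquad
\frac{\partial\Phi}{\partial h}=\binom nr(1-x)^\kappa .
\end{equation}

If two component CDFs give the same system CDF, an excess of one of them at time $t$ must be offset by a deficit before $t$. The following lemma quantifies this and shows where the number $a$ comes from.

\begin{lemma}\label{key}
If $F_T(t)=G_T(t)$ and $F(t)>G(t)$, then
\[
F^{r+1}(t)-G^{r+1}(t)\le a\,\big(H_G(t)-H_F(t)\big).
\]
\end{lemma}

\begin{proof}
Let $x=F(t)$ and $y=G(t)$, and omit the argument $t$. By assumption, $\Phi(x,H_G)-\Phi(x,H_F)=\Phi(x,H_G)-\Phi(y,H_G)$. Using \eqref{dPhi} and $H_G\le y^{r+1}$ we get
\[
(1-x)^\kappa(H_G-H_F)=\kappa\int_y^x(1-z)^{\kappa-1}(z^r-H_G)\,dz\ge\kappa\int_y^x(1-z)^\kappa z^r\,dz>0 .
\]
Thus $x<1$. It remains to use $1-z\ge1-x$ and to divide by $(1-x)^\kappa$.
\end{proof}

\section{Identifiability properties}\label{s3}

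\begin{definition}
For given $k$ and $n$, a CDF $F$ on $[0,\infty)$ is \emph{determined} if $G=F$ is the only CDF on $[0,\infty)$ with $G_T=F_T$. The system is \emph{identifiable} if every $F$ is determined.
\end{definition}

\begin{theorem}\label{main}
Let $2\le k\le n$. The $k$-out-of-$n$ system with one cold standby unit and IID unit lifetimes is identifiable if and only if $2k\ge n+3$.
\end{theorem}

The two implications follow from Theorems \ref{stab} and \ref{non}.

\subsection{The case $2k\ge n+3$}

\begin{theorem}\label{stab}
If $2\le k\le n$ and $2k\ge n+3$, then for all CDFs $F$ and $G$ on $[0,\infty)$,
\begin{equation}\label{holder}
\|F-G\|^k\le c_{n,k}\,\|F_T-G_T\|,\qquad c_{n,k}=\binom{2k-2}{k-1}\Big/\binom n{k-1}.
\end{equation}
No inequality of this form holds with an exponent smaller than $k$, even for distributions on $\{0,1\}$.
\end{theorem}

\begin{proof}
Let $\eps=\|F-G\|>0$, fix $t$ and put $p=G(t)$. We first show that
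\begin{equation}\label{shift}
H_G(t)-H_F(t)\le p^{r+1}-(p-\eps)_+^{r+1}.
\end{equation}
In terms of the quantile function, $H_G(t)$ is the volume of the set
\[
E_G=\Big\{u\in(0,1)^{r+1}:\ \max_{i\le r}G^{-1}(u_i)+G^{-1}(u_{r+1})\le t\Big\}\subset(0,p]^{r+1}.
\]
Since $F\ge G-\eps$, we have $F^{-1}(u-\eps)\le G^{-1}(u)$ for $\eps<u<1$. So the translation by $(-\eps,\ldots,-\eps)$ maps $E_G\cap(\eps,p]^{r+1}$ into $E_F$. The volume of the rest of $E_G$ is at most the right-hand side of \eqref{shift}, which proves that inequality.

Interchanging $F$ and $G$ if necessary, we can choose $t$ so that $\eps'=F(t)-G(t)$ is positive and arbitrarily close to $\eps$. With $h=H_G(t)$, inequality \eqref{shift} gives
\[
F_T(t)-G_T(t)\ge\Phi\big(p+\eps',\,h-p^{r+1}+(p-\eps)_+^{r+1}\big)-\Phi(p,h).
\]
By \eqref{dPhi} the right-hand side decreases in $h$, so we may replace $h$ by its upper bound $p^{r+1}$. Letting $\eps'\to\eps$ and passing to a subsequence, we find $p\in[0,1-\eps]$ such that
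\[
\|F_T-G_T\|\ge\Phi\big(p+\eps,(p-\eps)_+^{r+1}\big)-\Phi(p,p^{r+1}).
\]
With $x=p+s$ and $y=(p-s)_+$, the last difference equals
\[
\binom nr\kappa\int_0^\eps(1-x)^{\kappa-1}\big\{x^r-y^{r+1}-a(1-x)y^r\big\}\,ds .
\]
Since $a\le1$, $y\le x$ and $r\le\kappa$, the expression in braces is at least $x^r-y^r\ge s\,x^{r-1}\ge s\,x^{\kappa-1}$. Moreover, $x\ge s$ and $1-x\ge\eps-s$, so
\[
\frac1{x(1-x)}=\frac1x+\frac1{1-x}\le\frac{\eps}{s(\eps-s)} .
\]
Consequently
\[
\|F_T-G_T\|\ge\binom nr\kappa\,\eps^{1-\kappa}\int_0^\eps s^\kappa(\eps-s)^{\kappa-1}ds=\frac{\eps^k}{c_{n,k}} .
\]

For the last assertion, let $F$ be concentrated at $0$, and let $G$ put masses $1-\eps$ and $\eps$ at $0$ and $1$. We have $T>0$ exactly when at least $k$ of the $n+1$ lifetimes are positive. Hence $\|F-G\|=\eps$ and $\|F_T-G_T\|\le\binom{n+1}k\eps^k$.
\end{proof}

\subsection{The case $2k\le n+2$}

\begin{theorem}\label{non}
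Let $2\le k\le n$ and $2k\le n+2$. There is a family of distributions on $[0,1]$, of the cardinality of the continuum, all of which give the same distribution of $T$. Each of them has a density that is Lipschitz on $[0,1]$ and positive on $(0,1]$.
\end{theorem}

The proof is in Appendix \ref{B}. Its idea can be described informally as follows. Suppose that, within a long interval $[0,\lambda]$, the distribution $F$ has a small mass which lies almost entirely near the point $1$. For a perturbation $G=F+\delta$ and $t>2$, the equation $G_T(t)=F_T(t)$ then reads approximately
\[
\delta(t)=-a\,\delta(t-1).
\]
When $a>1$, a perturbation is amplified by a factor of order $a^\lambda$ along the interval. We repeat this pattern on all the scales $\lambda^{-j}$, so that the output of each scale is the input of the next larger one. The mass of $F$ grows only by the factor $\lambda^2$ per scale. A perturbation can therefore vanish much faster than $F$ at the origin and still be different from zero.

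\subsection{Distributions that are always determined}

The next result, also proved in Appendix \ref{B}, shows that any ambiguity has to start at time $0$ and has to involve infinitely many oscillations.

\begin{theorem}\label{origin}
Let $2\le k\le n$, and suppose that $F_T=G_T$ and $F\ne G$. Then
\begin{description}
\item[(a)] $F(0)=0$, $F(t)>0$ for all $t>0$, and $F-G$ takes both signs in every interval $(0,\tau)$;
\item[(b)] $\limsup_{t\downarrow0}H_F(t)/F^{r+1}(t)\ge1/a$.
\end{description}
\end{theorem}

\begin{corollary}\label{det}
Let $2\le k\le n$. A CDF $F$ is determined in each of the following cases:
\begin{description}
\item[(a)] $F(0)>0$, or $F$ vanishes near $0$; this includes all distributions on the non-negative integers;
\item[(b)] $F(t)\sim ct^\alpha$ as $t\downarrow0$, where $c>0$ and either $\alpha>1$, or $\alpha=1$ and $k\ge3$.
\end{description}
\end{corollary}

\begin{proof}
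Part (a) is immediate. In part (b), comparison with the CDF $t^\alpha$ on $[0,1]$ by means of \eqref{hom} shows that
\[
\lim_{t\downarrow0}\frac{H_F(t)}{F^{r+1}(t)}=P\Big(\max_{i\le r}U_i^{1/\alpha}+U_{r+1}^{1/\alpha}\le1\Big),
\]
where the $U_i$ are IID and uniform on $[0,1]$. This probability decreases strictly in $\alpha$ and equals $1/(r+1)$ for $\alpha=1$. Since $1/a=(k-1)/(r+1)$, the assertion follows from Theorem \ref{origin}(b).
\end{proof}

\section{Estimation in discrete time}\label{s4}

Let $\mathcal D$ be the class of all distributions on the non-negative integers, which is the setting of \cite{DNS}. Suppose that we observe the lifetimes of $N$ independent systems. The minimax risk of estimating the component CDF is
\[
\mathcal R_N=\inf_{\hat F}\ \sup_{F\in\mathcal D}E_F\|\hat F-F\|,
\]
where the infimum is taken over all estimators. By Corollary \ref{det}, every member of $\mathcal D$ is determined. One might therefore expect the threshold to play no role in discrete time. The following theorem, proved in Appendix \ref{B}, shows otherwise.

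\begin{theorem}\label{est}
Let $2\le k\le n$.
\begin{description}
\item[(a)] If $2k\ge n+3$, then $\mathcal R_N\le(4c_{n,k})^{1/k}N^{-1/(2k)}$ for all $N\ge1$.
\item[(b)] If $2k\le n+2$, then $\inf_N\mathcal R_N>0$.
\end{description}
\end{theorem}

Thus, for $2k\le n+2$, there is an accuracy that no number of observed systems can guarantee without prior restrictions on $F$.

\section{Illustrative examples}\label{s5}

Table \ref{tab} lists the smallest $k\ge2$ for which the system is identifiable.

\begin{table}[h]
\centering
\begin{tabular}{cccccccccc}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\ \hline
$k$ & none & 3 & 4 & 4 & 5 & 5 & 6 & 6 & 7\\ \hline
\end{tabular}
\caption{Smallest $k\in\{2,\ldots,n\}$ giving an identifiable system}\label{tab}
\end{table}

The structures used in the numerical examples of \cite{DNS} are $2$-out-of-$3$, $2$-out-of-$4$, $2$-out-of-$5$, $3$-out-of-$5$ and $3$-out-of-$10$. None of them is identifiable, and Theorem \ref{est}(b) applies to all of them. Nevertheless, by Corollary \ref{det}, each geometric, negative binomial or discrete Weibull distribution is determined. So are the gamma and Weibull distributions with shape parameter greater than $1$ and, if $k\ge3$, the exponential distributions.

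For a series system, $k=n$, the RV $T$ is distributed as the time of the second event in the superposition of $n$ independent ordinary renewal processes with interarrival CDF $F$. For a single process this time is $X_1+Z$, and its Laplace transform determines $F$. Hence \emph{the law of the second event time always determines $F$ if and only if $n\ne2$.} For $n=3$, inequality \eqref{holder} becomes $\|F-G\|^3\le2\|F_T-G_T\|$.

\section{Conclusions}\label{s6}

We have shown that one cold standby unit can make the common distribution of IID units unrecoverable from the distribution of the system lifetime. For $2\le k\le n$ this happens exactly when $2k\le n+2$. In discrete time the same condition characterizes the absence of a uniformly consistent estimator.

Our results do not cover parallel systems with $k=1$ and $n\ge2$. There $F_T=H_F$, and the inverse problem leads to an integral equation of the first kind, to which our arguments do not apply. We also do not claim that the rate in Theorem \ref{est}(a) is optimal. Another open question is where the threshold lies for systems with several standby units.

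\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{A renewal equation with negative feedback}\label{A}

Assume that $a>1$. For a large integer $\ell$ put $w=\ell^{-3}$. Let $B$ be the uniform CDF on $[1,1+w]$, and define three probability densities on this interval by
\[
b=B',\qquad b_r=(B^r)',\qquad \beta=\frac{b_r+rb}{r+1}.
\]
Let $\mu\in[1,1+w]$ be the mean of $\beta$, and set
\[
\lambda=\big(\ell^5+\tfrac12\big)\mu,\qquad \rho=\lambda^{-2}.
\]
Thus $\ell^5\le\lambda\le2\ell^5$. From now on, $C$ denotes positive constants that depend only on $n$ and $k$, and in particular not on $\ell$.

\begin{lemma}\label{amp}
For every $C_0>0$ the following holds when $\ell\ge\ell_0(n,k,C_0)$. Let $\psi$ be a probability density on $[2,2+w]$, and let $\phi,e\in L^1[0,\lambda]$ satisfy
\begin{equation}\label{ren}
\phi+a\,\beta*\phi=\psi+e\ \text{ on }[0,\lambda],\qquad
\int_0^t|e|\le C_0\Big(\frac1\ell+\rho\int_0^t|\phi|\Big)\ \text{ for }0\le t\le\lambda .
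\end{equation}
Then
\[
\int_0^t|\phi|\le Ca^{t/\mu}\ \text{ for }0\le t\le\lambda,\qquad\text{and}\qquad
\Big|\int_0^\lambda\phi\Big|\ge\frac{a^{\lambda/\mu}}C .
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the sum of $i$ IID RVs with density $\beta$, with $S_0=0$. As $S_i\ge i$, only the indices $i\le\lambda$ matter below. For them $iw^2\le2/\ell$. Hoeffding's inequality \cite{Hoe} bounds each one-sided deviation probability by $\exp(-2x^2/(iw^2))$, so
\begin{equation}\label{hoef}
P(S_i-i\mu\ge x)\le \exp(-\ell x^2),\qquad P(S_i-i\mu\le-x)\le \exp(-\ell x^2),\qquad x>0 .
\end{equation}
Put $U(t)=\sum_{i\ge0}a^iP(S_i\le t)$. For $0\le t\le\lambda$, \eqref{hoef} gives
\[
U(t)\le\sum_{i\le t/\mu}a^i+\sum_{i>t/\mu}a^i\exp\big(-(i-t/\mu)^2\big)\le Ca^{t/\mu}.
\]
Cutting $[0,\lambda]$ into intervals of length at most one, we also get $\int_{[0,\lambda]}a^{-v/\mu}dU(v)\le C\lambda$.

Iteration of \eqref{ren} yields the finite expansion
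\begin{equation}\label{neu}
\phi=\sum_{i\ge0}(-a)^i\beta^{*i}*(\psi+e)\quad\text{on }[0,\lambda].
\end{equation}
Let $Q=\sup_{t\le\lambda}a^{-t/\mu}\int_0^t|\phi|$, which is finite. The terms of \eqref{neu} containing $\psi$ have total $L^1[0,t]$ norm at most $U(t)$. Those containing $e$ have total $L^1[0,t]$ norm at most
\begin{equation}\label{err}
\int_{[0,t]}C_0\Big(\frac1\ell+\rho\,Q\,a^{(t-v)/\mu}\Big)dU(v)\le CC_0\Big(\frac1\ell+\frac Q\lambda\Big)a^{t/\mu}.
\end{equation}
Hence $Q\le C+CC_0(1/\ell+Q/\lambda)$, and $Q\le C$ for large $\ell$. This is the first assertion.

By \eqref{err}, the contribution of $e$ to $\int_0^\lambda\phi$ is $o(a^{\lambda/\mu})$ as $\ell\to\infty$. The contribution of $\psi$ is $\sum_{i\le\lambda}(-a)^iP(S_i+Y\le\lambda)$, where $Y$ has density $\psi$ and is independent of $S_i$. Put $i_0=\ell^5-2$. Then $\lambda-Y$ differs from $(i_0+\frac12)\mu$ by at most $2w\le\frac14$, and \eqref{hoef} gives
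\[
\big|P(S_i+Y\le\lambda)-\mathbf 1_{\{i\le i_0\}}\big|\le\exp\big(-\ell(i-i_0-\tfrac12)^2/4\big).
\]
The contribution of $\psi$ is therefore
\[
\sum_{i=0}^{i_0}(-a)^i+o(a^{i_0})=(-a)^{i_0}\Big(\frac a{a+1}+o(1)\Big).
\]
All error terms are uniform in $\psi$, $\phi$ and $e$. Since $\lambda/\mu=i_0+\frac52$, the second assertion follows.
\end{proof}

\section{Proofs}\label{B}

\begin{proof}[Proof of Theorem \ref{non}]
We have $a>1$ and use the notation of Appendix \ref{A}, with $\ell$ sufficiently large in terms of $n$ and $k$. By a change of the time unit, it suffices to work on $[0,\lambda]$. The letter $M$ denotes positive constants that may depend on $n$, $k$, $\ell$ and the CDF $F$ chosen in Step 1, but not on $t$ or on the $\gamma$ and $J$ introduced later.

\medskip\noindent\emph{Step 1. A self-similar distribution.}
Choose a smooth positive function $f$ on $[1,\lambda]$ such that
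\[
f\le\frac2w,\qquad\int_1^\lambda f=1-\rho,\qquad\int_1^\lambda|f-b|\le2\rho,
\]
and such that $f(t)=ct$ near both endpoints, with one constant $c>0$. To obtain it, take $c$ very small and add to $ct$ a smooth non-negative approximation of $(1-\rho)b$ supported inside $(1,1+w)$. Extend $f$ to $[0,\lambda]$ by $f(t/\lambda)=f(t)/\lambda$ and $f(0)=0$, and let $F(t)=\int_0^tf$. Then
\[
F(t/\lambda)=\rho F(t),\qquad F(1)=\rho,\qquad F(\lambda)=1,\qquad t/M\le f(t)\le Mt,\qquad|f'|\le M .
\]
In particular, $F$ is a CDF with a Lipschitz density on $[0,\lambda]$. Moreover,
\begin{equation}\label{fprop}
\int_0^\lambda|f-b|\le3\rho,\qquad f\le2\ell^{-2}\ \text{ on }[0,1],\qquad f\le2\ell^3\ \text{ on }[0,\lambda].
\end{equation}
On $[1,\lambda]$ we have $F\ge\rho$ and hence $B\le F+3\rho\le4F$. It follows that
\begin{equation}\label{log}
\int_1^{3/2}\frac{dt}{F(t)}\le\int_1^{3/2}\min\Big(\frac1\rho,\frac4{B(t)}\Big)dt\le C\Big(1+w\log\frac1\rho\Big)\le C .
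\end{equation}

\medskip\noindent\emph{Step 2. An integral equation.}
For $0<\eps\le1$, let $\mathcal C$ be the set of all $\gamma\in C^1[0,\lambda]$ such that $\gamma(0)=\gamma'(0)=\gamma(\lambda)=0$ and $\gamma'$ is Lipschitz with constant $\eps$. This is a compact convex subset of $C^1[0,\lambda]$. For $\gamma\in\mathcal C$ write $G=F+\gamma$ and
\[
x_s=(1-s)F+sG,\qquad h_s=(1-s)H_F+sH_G,\qquad0\le s\le1 .
\]
As $\eps\to0$, the ratios $G'/f$, $G/F$ and $H_G/H_F$ tend to $1$ uniformly in $t\in(0,\lambda]$ and $\gamma\in\mathcal C$. The function $H_F/F^r$ is continuous on $(0,\lambda]$, does not exceed $F$, and is less than $1$ at $\lambda$. So its supremum is less than $1$. We can therefore fix $\eps$ so small that, for all $\gamma\in\mathcal C$ and $0\le s\le1$,
\begin{equation}\label{small}
|G'-f|\le\rho f,\qquad x_s^r-h_s\ge F^r/M .
\end{equation}
Then $G$ is a CDF whose density is Lipschitz on $[0,\lambda]$ and positive on $(0,\lambda]$.

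By \eqref{Phi}, $1-\Phi(x,h)=(1-x)^\kappa R(x,h)$, where
\[
R(x,h)=\sum_{i=0}^r\binom nix^i(1-x)^{r-i}-\binom nrh\ \ge\ (1-x)^r+\binom nr(x^r-h).
\]
Thus $R_s=R(x_s,h_s)\ge1/M$. By \eqref{dPhi}, the function $\Psi=(1-\Phi)^{1/\kappa}=(1-x)R^{1/\kappa}$ has the derivatives
\[
\frac{\partial\Psi}{\partial x}=-\binom nrR^{1/\kappa-1}(x^r-h),\qquad
\frac{\partial\Psi}{\partial h}=-\binom nrR^{1/\kappa-1}\,\frac{1-x}\kappa .
\]
Define, on $(0,\lambda]$,
\[
V=\frac{\int_0^1(1-x_s)R_s^{1/\kappa-1}ds}{\kappa\int_0^1(x_s^r-h_s)R_s^{1/\kappa-1}ds},\qquad
W=\sum_{i=0}^{r-1}G^iF^{r-1-i},\qquad
A\delta=(G^r)'*\delta+f*(W\delta).
\]
The functions $V$, $W$ and the linear operator $A$ depend on $\gamma$. Since $W\gamma=G^r-F^r$ and $(G^r)'*F=f*G^r$, we have $A\gamma=H_G-H_F$. Integrating the derivative of $s\mapsto\Psi(x_s,h_s)$, we see that for each $t\in(0,\lambda]$,
\begin{equation}\label{equiv}
G_T(t)=F_T(t)\quad\text{if and only if}\quad\gamma(t)+V(t)\,(A\gamma)(t)=0 .
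\end{equation}

We need three properties of $V$:
\begin{equation}\label{V}
V(\lambda)=0,\qquad|\kappa F^rV-1|\le C\rho\ \text{ on }(0,1],\qquad|V^{(i)}(t)|\le Mt^{-2r-i},\quad i=0,1,2 .
\end{equation}
Here and below, second derivatives are almost everywhere derivatives of locally Lipschitz functions. The first property holds because $x_s(\lambda)=1$. For the second, note that on $(0,1]$ we have $F\le\rho$, $|x_s-F|\le\rho F$ and $h_s\le C\rho F^r$. For the third, say that $u$ has order $p$ if $|u^{(i)}(t)|\le Mt^{p-i}$ for $i=0,1,2$. The functions $F$ and $G$ have order $2$. Since $H_G'=(G^r)'*G'$ and $H_G''=(G^r)'*G''$, the functions $H_G$ and $H_F$ have order $2r+2$. So the numerator of $V$ has order $0$, while its denominator has order $2r$ and is at least $t^{2r}/M$. Hence $V$ has order $-2r$.

\medskip\noindent\emph{Step 3. Growth in the linear equation.}
Fix a smooth probability density $\sigma$ supported in $[2,2+w]$, and put $\sigma_J(t)=\lambda^J\sigma(\lambda^Jt)$. For $J\ge1$ and $\gamma\in\mathcal C$ consider the problem
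\begin{equation}\label{lin}
\delta+V\,A\delta=\sigma_J\ \text{ on }(0,\lambda],\qquad\delta=0\ \text{ on }[0,2\lambda^{-J}].
\end{equation}
This is a linear Volterra equation of the second kind on $[2\lambda^{-J},\lambda]$. Its kernel is continuous and depends continuously on $\gamma$ in the uniform norm. It therefore has a unique continuous solution $\delta$, which also depends continuously on $\gamma$ in the uniform norm. Let $I(t)=\int_0^t|\delta|$. We claim that
\begin{equation}\label{growth}
I(\lambda)\ge\lambda^{3J},\qquad I(t)\le Mt^3I(\lambda)\quad\text{for }0\le t\le\lambda .
\end{equation}

For $0\le j\le J$ and $t\in(0,\lambda]$ put
\[
\delta_j(t)=\lambda^{-j}\delta(\lambda^{-j}t),\qquad G_j(t)=\rho^{-j}G(\lambda^{-j}t),\qquad V_j(t)=\rho^{jr}V(\lambda^{-j}t),
\]
\[
W_j=\sum_{i=0}^{r-1}G_j^iF^{r-1-i},\qquad I_j(t)=\int_0^t|\delta_j|=I(\lambda^{-j}t),\qquad m_j=\int_0^1\delta_j .
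\]
By the self-similarity of $F$, equation \eqref{lin} becomes
\begin{equation}\label{linj}
\delta_j+V_j\big\{(G_j^r)'*\delta_j+f*(W_j\delta_j)\big\}=\sigma_{J-j}.
\end{equation}
Let $j\ge1$. By \eqref{small} and \eqref{V}, $|G_j'-f|\le\rho f$ and $|\kappa F^rV_j-1|\le C\rho$ on $(0,\lambda]$. Together with \eqref{fprop} this gives
\[
\int_0^\lambda|(G_j^r)'-b_r|\le C\rho,\qquad\sup_{[0,\lambda]}|W_j-rB^{r-1}|\le C\rho,\qquad\sup_{[3/2,\lambda]}|\kappa V_j-1|\le C\rho,
\]
where $B^0=1$. Consequently, on $(3/2,\lambda]$,
\begin{equation}\label{model}
\delta_j+\frac1\kappa\big\{b_r*\delta_j+b*(rB^{r-1}\delta_j)\big\}=\sigma_{J-j}+e_j,\qquad\int_{3/2}^t|e_j|\le C\rho\,I_j(t).
\end{equation}

We prove by downward induction that, for $j=J-1,\ldots,0$,
\begin{equation}\label{ind}
m_j\ne0,\qquad I_j(1)\le\ell\,|m_j|,\qquad\int_0^1I_j(t)\,dt\le\ell^{-4}|m_j| .
\end{equation}
The last condition says that the restriction of $\delta_j$ to $[0,1]$ is concentrated near $1$. In each step we shall find a number $m>0$ such that
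\begin{equation}\label{out}
I_j(t)\le Cm\,(\ell+a^{t/\mu})\ \text{ for }0\le t\le\lambda,\qquad|m_{j-1}|=\Big|\int_0^\lambda\delta_j\Big|\ge\frac{m\,a^{\lambda/\mu}}C .
\end{equation}
As $a^{\lambda/\mu}$ grows faster than any power of $\ell$, \eqref{out} implies $|m_{j-1}|\ge\lambda^3m$ and
\[
I_{j-1}(1)=I_j(\lambda)\le C|m_{j-1}|,\qquad\int_0^1I_{j-1}=\frac1\lambda\int_0^\lambda I_j\le\frac C\lambda|m_{j-1}| .
\]
For large $\ell$ this is \eqref{ind} with $j-1$ in place of $j$. Note that \eqref{ind} contains no unspecified constants, so the constants $C$ do not accumulate from step to step.

First let $j=J$. Then $\delta_J$ vanishes on $[0,2]$, and $B=1$ on its support. Since $(b_r+rb)/\kappa=a\beta$, equation \eqref{model} shows that Lemma \ref{amp} applies to $\phi=\delta_J$ and $\psi=\sigma$. This gives \eqref{out} with $m=1$.

Now let $1\le j\le J-1$, assume \eqref{ind}, and put $m=|m_j|$. The source $\sigma_{J-j}$ vanishes on $[1,\lambda]$. For $1\le t\le3/2$ and $0\le v\le t$ we have $V_j(t)\le CF^{-r}(t)$, $(G_j^r)'(v)\le CF^{r-1}(t)f(v)$ and $W_j(t-v)\le CF^{r-1}(t)$. Splitting the integral at $v=1$, we obtain from \eqref{linj} and \eqref{fprop} that
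\[
|\delta_j(t)|\le\frac C{F(t)}\int_0^t|\delta_j(t-v)|f(v)\,dv\le\frac C{F(t)}\Big\{\ell^{-2}I_j(\tfrac32)+\ell^3I_j(\tfrac12)\Big\}.
\]
Let $D=I_j(\frac32)-I_j(1)$. By \eqref{ind}, $I_j(\frac12)\le2\int_0^1I_j\le2\ell^{-4}m$ and $I_j(\frac32)\le\ell m+D$. Integrating and using \eqref{log}, we get $D\le C(m/\ell+D/\ell^2)$. Hence
\begin{equation}\label{D}
D\le Cm/\ell,\qquad I_j(\tfrac32)\le C\ell m .
\end{equation}

Write $\delta_j=u_1+u_2+u_3$, where $u_1,u_2,u_3$ are the restrictions of $\delta_j$ to $[0,1]$, $(1,\frac32]$ and $(\frac32,\lambda]$. We examine their contributions to the braces in \eqref{model}.
\begin{itemize}
\item The contribution of $u_3$ is $\kappa a\,\beta*u_3$.
\item The contribution of $u_2$ has $L^1$ norm at most $(r+1)D\le Cm/\ell$.
\item Since $B=0$ on $[0,1]$, the contribution of $u_1$ is $d_r\,b_r*u_1$, where $d_1=2$ and $d_r=1$ for $r\ge2$. The total variation of $b_r$ on the line is $2r/w$. Therefore, by \eqref{ind},
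\[
\big\|b_r*u_1-m_j\,b_r(\cdot-1)\big\|_{L^1}\le\frac{2r}w\int_0^1(1-v)|\delta_j(v)|\,dv=\frac{2r}w\int_0^1I_j\le\frac{Cm}\ell .
\]
\end{itemize}
Also, $\rho I_j(t)\le Cm/\ell+\rho\int_0^t|u_3|$ by \eqref{D}. It follows that
\[
\phi=-\frac{\kappa\,u_3}{d_r\,m_j},\qquad\psi=b_r(\cdot-1)
\]
satisfy \eqref{ren}, with $e=0$ on $[0,\frac32]$ and with $C_0$ depending only on $n$ and $k$. Lemma \ref{amp} and \eqref{D} now give \eqref{out}, and the induction is complete.

We have also obtained $|m_{J-1}|\ge\lambda^3$ and $|m_{j-1}|\ge\lambda^3|m_j|$ for $1\le j\le J-1$. Thus $I(\lambda)\ge|m_0|\ge\lambda^{3J}$, and
\[
I(\lambda^{-j})\le\ell|m_j|\le\ell\lambda^{-3j}I(\lambda),\qquad0\le j\le J-1 .
\]
Since $I$ is non-decreasing and $I(\lambda^{-J})=0$, this proves \eqref{growth}.

\medskip\noindent\emph{Step 4. Regularity.}
Put $\hat\delta=\delta/I(\lambda)$ and $\hat\sigma=\sigma_J/I(\lambda)$, so that $\hat\delta=\hat\sigma-V\,A\hat\delta$. By \eqref{growth}, $\int_0^t|\hat\delta|\le Mt^3$ and $|\hat\sigma''|\le M$. As $\hat\sigma$ vanishes near $0$, it has order $2$. The Lipschitz functions $(G^r)'$ and $f$ vanish at $0$, so
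\[
(A\hat\delta)'=(G^r)''*\hat\delta+f'*(W\hat\delta).
\]
The functions $G^r$ and $W$ have orders $2r$ and $2r-2$. Hence $|A\hat\delta|\le Mt^{2r+2}$ and $|(A\hat\delta)'|\le Mt^{2r+1}$. By \eqref{V}, $\hat\delta$ is continuously differentiable, with $|\hat\delta|\le Mt^2$ and $|\hat\delta'|\le Mt$. We may now differentiate once more:
\[
|(A\hat\delta)''|=\big|(G^r)''*\hat\delta'+f'*(W\hat\delta)'\big|\le Mt^{2r}.
\]
Using \eqref{V} again, we conclude that $\hat\delta'$ is Lipschitz with a constant $M_*$ that does not depend on $J$ or $\gamma$. Finally, $\hat\delta$ vanishes near $0$, and $\hat\delta(\lambda)=0$ because $V(\lambda)=\sigma_J(\lambda)=0$.

\medskip\noindent\emph{Step 5. The nonlinear equation.}
Fix $\eta\in(0,\eps/M_*]$. By Step 4, for each $J$ the map $\gamma\mapsto\eta\hat\delta$ sends $\mathcal C$ into itself. It is continuous, since the uniform and $C^1$ topologies coincide on the compact set $\mathcal C$. By Schauder's theorem, a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. Let $\gamma_J$ be such a point. Then $\int_0^\lambda|\gamma_J|=\eta$. By \eqref{lin} and \eqref{equiv},
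\[
(F+\gamma_J)_T=F_T\quad\text{on }[3\lambda^{-J},\lambda].
\]
A subsequence of $(\gamma_J)$ converges in $C^1$ to some $\gamma\in\mathcal C$. By \eqref{Phi}, the CDF $G=F+\gamma$ satisfies $G_T=F_T$ on $(0,\lambda]$. Both system CDFs equal $0$ at $0$ and $1$ at $\lambda$, so they coincide everywhere. Since $\int_0^\lambda|G-F|=\eta$, different values of $\eta$ give different distributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{origin}]
(a) Let $t_0=\inf\{t:F(t)\ne G(t)\}$ and $q=\max(F(t_0),G(t_0))$. For $\tau>0$ put
\[
D=\sup_{[t_0,t_0+\tau]}|F-G|>0,\qquad\omega(\tau)=r\big(F(\tau)-F(0)+G(\tau)-G(0)\big).
\]
We use the identity
\[
H_G(t)-H_F(t)=\int_{[0,t]}(G-F)(t-v)\,dF^r(v)+\int_{[0,t]}(G^r-F^r)(t-v)\,dG(v).
\]
Let $t\in[t_0,t_0+\tau]$ and $F(t)>G(t)$. Both integrands are negative at $v=0$ and vanish for $v>\tau$. Hence $H_G(t)-H_F(t)\le D\omega(\tau)$, and Lemma \ref{key} gives $q^r(F(t)-G(t))\le aD\omega(\tau)$. The same holds with $F$ and $G$ interchanged, so $q^rD\le aD\omega(\tau)$. Dividing by $D$ and letting $\tau\downarrow0$, we obtain $q=0$.

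If $t_0>0$, then $H_F=H_G=0$ on $[0,2t_0]$. Lemma \ref{key} forces $F=G$ there, which is a contradiction. So $t_0=0$ and $F(0)=G(0)=0$. If $F\ge G$ on some interval $[0,\tau)$, then $H_F\ge H_G$ there by \eqref{hom}. Lemma \ref{key} again forces $F=G$ on this interval, contrary to $t_0=0$. By symmetry, $F-G$ takes both signs in every interval $(0,\tau)$. In particular $F(\tau)>0$ for all $\tau>0$.

(b) Suppose that $H_F\le\theta F^{r+1}$ on $(0,\tau]$, where $a\theta<1$. Let
\[
\Delta=\sup_{(0,\tau]}\big|G^{r+1}/F^{r+1}-1\big| .
\]
By Lemma \ref{key}, $G^{r+1}-F^{r+1}\le aH_F\le F^{r+1}$ on $(0,\tau]$, so $\Delta\le1$. By \eqref{hom}, $|H_G-H_F|\le\Delta H_F$ on this interval. Another application of Lemma \ref{key} yields $\Delta\le a\theta\Delta$. Thus $\Delta=0$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
(a) Let $\mathbb F_N$ be the empirical CDF of the observed system lifetimes. The Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Mas} states that $P(\|\mathbb F_N-F_T\|>x)\le2\exp(-2Nx^2)$ for $x>0$. Hence $E\|\mathbb F_N-F_T\|\le\sqrt{\pi/(2N)}$.

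Fix a sequence that is dense in $\mathcal D$ for the Kolmogorov distance. Let $\hat F$ be its first member for which $\|\hat F_T-\mathbb F_N\|$ is within $N^{-1/2}$ of the infimum over the sequence. By \eqref{Phi} and \eqref{shift}, the map $F\mapsto F_T$ is continuous in this distance. Therefore
\[
\|\hat F_T-F_T\|\le2\|\mathbb F_N-F_T\|+N^{-1/2},
\]
and $E\|\hat F_T-F_T\|\le4N^{-1/2}$. The assertion follows from \eqref{holder} and Jensen's inequality.

(b) Take two distinct CDFs $F$ and $G$ from Theorem \ref{non}, and let $f=F'$. For an integer $q$, let $F^{[q]}$ be the CDF of $\lfloor qX\rfloor$, where $X$ has CDF $F$, and define $G^{[q]}$ in the same way. Then $\|F^{[q]}-G^{[q]}\|\to\|F-G\|$ as $q\to\infty$.

Write $\nabla u(i)=u(i)-u(i-1)$. The functions $f$ and $(F^r)'$ are Lipschitz on $[0,1]$. So, uniformly in $0\le i<q$,
\[
\nabla F^{[q]}(i)=\frac{f(i/q)}q+O(q^{-2}),
\]
\[
\nabla H_{F^{[q]}}(i)=\frac1{q^2}\sum_{v=0}^i\Big\{(F^r)'\Big(\frac vq\Big)f\Big(\frac{i-v}q\Big)+O(q^{-1})\Big\}=\frac{H_F'(i/q)}q+O(q^{-2}).
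\]
Summation shows that, at the points $i-1$ and $i$, the functions $F^{[q]}$ and $H_{F^{[q]}}$ differ from $F(i/q)$ and $H_F(i/q)$ by $O(1/q)$. Since $\Phi$ is a polynomial, \eqref{Phi} shows that under $F^{[q]}$,
\[
P(T=i)=\frac{F_T'(i/q)}q+O(q^{-2}),\qquad0\le i<q .
\]
The same expansion holds under $G^{[q]}$, because $G_T=F_T$. As $k\ge2$, the RV $T$ takes no other values. The total variation distance between the two system laws is thus $O(1/q)$, and that between the laws of the two samples is $O(N/q)$. By the triangle inequality, every estimator satisfies
\[
E_{F^{[q]}}\|\hat F-F^{[q]}\|+E_{G^{[q]}}\|\hat F-G^{[q]}\|\ge\|F^{[q]}-G^{[q]}\|\,\big(1-O(N/q)\big).
\]
Letting $q\to\infty$, we obtain $\mathcal R_N\ge\|F-G\|/2>0$ for every $N$.
\end{proof}

\end{document}
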